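\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\hQ}{\widehat{\mathcal{Q}}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\eop}{\hfill$\square$\medskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Rice-Type Inequality for Gaussian Processes with Kinked Covariance and Explicit Asymptotic Confidence Bands for Quantile Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
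\noindent The error of an estimated ratio of quantile functions behaves like a combination of two Brownian bridges with varying weights. In general this process is neither Markov nor differentiable, so neither Kolmogorov's distribution nor Rice's formula supplies a critical value. We prove an explicit non-asymptotic bound for the probability that a time-varying linear combination of non-degenerate Ornstein--Uhlenbeck processes crosses an arbitrary absolutely continuous boundary. The bound consists of one integral and two endpoint terms. For Brownian motion and a straight line it is an identity. A version of it holds for every continuous standardised Gaussian process whose correlation is at least $1-|t-s|-\kappa(t-s)^2$. As an application we obtain a simultaneous band for the quantile ratio of two independent samples that needs neither resampling nor smoothing. With the constant $1.381$, its asymptotic coverage lies between $0.950$ and $0.957$, uniformly over all pairs of variables whose logarithms have log-concave densities. On compact sets of quantile levels it is asymptotically less than $2\%$ wider than a band of the same shape calibrated with the true densities.
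\end{abstract}

\section{Introduction}

Consider two positive random variables $X_1$ and $X_2$ with quantile functions $Q_1$ and $Q_2$, observed through independent samples of sizes $n_1$ and $n_2$. The curve
$$
g(p)=\frac{Q_2(p)}{Q_1(p)},\qquad p\in(0,1),
$$
compares the two populations rank by rank. For incomes recorded $1/m$ years apart, $G=g^m-1$ is the growth incidence curve of \cite{RC03}. Whether growth reached all of the poor is a question about a range of values of $p$, and it calls for a simultaneous confidence band.

\cite{DKK17} asked for such a band with an analytic critical value. The obstacle is the limit process. After normalisation, the error of the estimate of $\log g$ is approximately
\begin{equation}\label{eq:intro}
Z(p)=v_2(p)B_2(p)-v_1(p)B_1(p),\qquad v_1^2+v_2^2=1,
\end{equation}
where $B_1,B_2$ are independent Brownian bridges. If $\log X_1$ and $\log X_2$ belong to one location-scale family, the unit vector $v(p)$ is constant and Kolmogorov's distribution applies. Otherwise $v(p)$ rotates. For this case Dunker et al.\ add a correction of order $(\log\log n)^{1/2}$ to Kolmogorov's critical value. They also propose a direct band without this correction, which we show can undercover substantially.

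The difficulty is not confined to quantiles. Differences of Kaplan--Meier curves \citep{PWY97}, ROC curves \citep{HT96} and empirical processes with estimated parameters \citep{Durbin73} also have Gaussian limits that look locally like Brownian motion but are not Markov. Their critical values are usually simulated.

For differentiable processes there is a classical remedy. The expected number of upcrossings, given by the formula of \cite{Rice45}, bounds the crossing probability at every level and is accurate at high levels. This bound and the related tube formula \citep{Hotelling39,Naiman86} underlie many analytic bands, for example those of \cite{LR23}. For (\ref{eq:intro}) the expected number of upcrossings is infinite. Crossings between neighbouring points of a grid can still be counted \citep{Fair26}, but their expected number diverges as the grid is refined.

For non-differentiable processes, \cite{Pickands69} and \cite{Piterbarg96} give exact asymptotics as the level tends to infinity, without a bound at a given level. The approximation of \cite{Durbin85} and the clumping heuristic of \cite{Aldous89} are explicit, but come with no guarantee for non-Markov processes. For Brownian motion itself, the tangent approximation is an upper bound when the boundary is concave, see \cite{Strassen67}, \cite{Lerche86} and \cite{Durbin92}.

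The main result of this paper is a counterpart of Rice's bound for processes like (\ref{eq:intro}). In its simplest form, $Y$ is a vector of independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-|t-s|}$, $v(t)$ is a unit vector, and $u(t)\to\infty$ as $t\to\pm\infty$. If $u$ and $v$ are locally absolutely continuous, then
\begin{equation}\label{eq:simple}
\Prob\{\langle v(t),Y(t)\rangle\ge u(t)\text{ for some }t\in\R\}\le\int_{-\infty}^\infty\left(u^2+u'^2+|v'|^2\right)\bP(u)\,dt .
\end{equation}
Here and below $\phi$ is the standard normal density and $\bP(x)=\int_x^\infty\phi$. The boundary need not be high, monotone or concave. For constant $v$ and $u(t)=2c\cosh t$, both sides equal Smirnov's $e^{-2c^2}$. We have not found (\ref{eq:simple}) in the literature, even in dimension one.

The proof combines two old ideas: the method of images \citep[see][]{Lerche86} and the logarithmic transformation of hitting probabilities \citep{Fleming78}. Its strategy, bounding a hitting probability by the energy of a trial object, is that of Dirichlet principles for capacities such as the one of \cite{GL14}. The new step is to use the reflected Gaussian density as the trial object for the logarithm of the hitting probability.

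Section \ref{sec:crossing} derives the limit process and states the crossing inequalities. Section \ref{sec:bands} turns them into confidence bands. Section \ref{sec:income} specialises to income distributions and tabulates critical values, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Estimation and boundary crossing}\label{sec:crossing}

\subsection{The estimator and its limit process}

Let $\calQ_j=\log Q_j$, and let $\hQ_j$ be the sample quantile function of the logarithms of the $j$-th sample. We set $\hQ_j(p)=-\infty$ for $p\le0$ and $\hQ_j(p)=+\infty$ for $p>1$. The target and its estimator are
$$
\Delta=\log g=\calQ_2-\calQ_1,\qquad \widehat\Delta=\hQ_2-\hQ_1 .
$$
Limits are taken as $n=\min\{n_1,n_2\}\to\infty$, with no condition on $n_1/n_2$.

\begin{assumption}\label{ass:data}
The two samples are i.i.d.\ and independent of each other. Each $\calQ_j$ has a positive, locally absolutely continuous derivative $q_j$ on $(0,1)$, and almost everywhere
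$$
p(1-p)\left|(\log q_j)'(p)\right|\le\gamma,\quad j=1,2,\qquad p(1-p)\left|\{\log (q_2/q_1)\}'(p)\right|\le\Lambda .
$$
The set of such pairs of distributions is denoted by $\calP(\gamma,\Lambda)$.
\end{assumption}

The first inequality is the condition of \cite{CR78}, which is Assumption 2 in \cite{DKK17}. It implies the second with $\Lambda=2\gamma$. The case $\Lambda=0$ is that of a common location-scale family. Put
\begin{equation}\label{eq:v}
\sigma(p)=\left\{\frac{q_1(p)^2}{n_1}+\frac{q_2(p)^2}{n_2}\right\}^{1/2},\qquad v_j(p)=\frac{q_j(p)}{\sqrt{n_j}\,\sigma(p)} .
\end{equation}

\begin{lemma}\label{lem:lin}
The samples can be constructed on one probability space with independent Brownian bridges $B_1,B_2$, so that for all $\varepsilon\in(0,1/2)$ and $C>0$, almost surely,
$$
\sup_{\calP(\gamma,\Lambda)}\;\sup_{\varepsilon\le p\le1-\varepsilon,\;|x|\le C}\left|\frac{\hQ_j(p+x/\sqrt{n_j})-\calQ_j(p)}{q_j(p)/\sqrt{n_j}}-x-B_j(p)\right|\longrightarrow0,\qquad j=1,2 .
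$$
\end{lemma}

This is the usual linearisation of sample quantiles. With $x=0$ it shows that $(\widehat\Delta-\Delta)/\sigma$ is approximated by (\ref{eq:intro}). The rest of this section is about Gaussian processes only.

\subsection{The crossing inequality}

\begin{assumption}\label{ass:ou}
On a compact interval $[t_0,t_1]$, $D(t)$ is a continuous family of symmetric positive definite $d\times d$ matrices, and
$$
dY(t)=-D(t)Y(t)\,dt+\{2D(t)\}^{1/2}dW(t),
$$
where $W$ is a standard Brownian motion in $\R^d$ and $Y(t_0)\sim\mathcal N(0,I)$ is independent of $W$. The function $v:[t_0,t_1]\to\R^d$ is absolutely continuous with $|v(t)|=1$.
\end{assumption}

Under this assumption $Y(t)\sim\mathcal N(0,I)$, so $\langle v(t),Y(t)\rangle$ is standard normal for every $t$.

\begin{theorem}\label{the:main}
Let Assumption \ref{ass:ou} hold, and put $a=v^\top Dv$ and $b=v^\top D^{-1}v$. For every absolutely continuous $u:[t_0,t_1]\to\R$,
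\begin{align}
\begin{split}\label{eq:main}
&\Prob\{\langle v(t),Y(t)\rangle\ge u(t)\text{ for some }t\in[t_0,t_1]\}\\
&\qquad\le2\bP\{u(t_0)\}+2\bP\{u(t_1)\}+\int_{t_0}^{t_1}\left\{a\,u^2+b\left(u'^2+|v'|^2\right)\right\}\bP(u)\,dt .
\end{split}
\end{align}
\end{theorem}

The three terms of the integrand account for the roughness of the paths, the motion of the boundary and the rotation of the weights. Inequality (\ref{eq:simple}) follows with $D=I$, $t_0\to-\infty$ and $t_1\to\infty$. Two-sided bounds follow by adding the bounds for the two sides. By conditioning, $u$ may also be random and independent of $Y$, with an expectation on the right.

The theorem covers every process $S(t)=\sum_{j=1}^dy_j(t)W_j\{\tau_j(t)\}$ with positive variance, independent Brownian motions $W_j$, absolutely continuous weights $y_j$, and continuously differentiable clocks with $\tau_j>0$ and $\tau_j'>0$. For a boundary $c(t)$ one takes
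$$
s^2=\sum_jy_j^2\tau_j,\qquad v_j=\frac{y_j\sqrt{\tau_j}}{s},\qquad D=\operatorname{diag}\left(\frac{\tau_j'}{2\tau_j}\right),\qquad u=\frac cs .
$$
The limit processes of a difference of two Kaplan--Meier curves and of an empirical ROC curve are sums of this kind with $d=2$. For a single Brownian motion the result takes the following form.

\begin{corollary}\label{cor:bm}
Let $W$ be a standard real Brownian motion. Let $w$ be locally absolutely continuous on $(0,\infty)$, with $w(\tau)/\sqrt\tau\to\infty$ both as $\tau\to0$ and as $\tau\to\infty$. Then
$$
\Prob\{W(\tau)\ge w(\tau)\text{ for some }\tau>0\}\le2\int_0^\infty w'(\tau)^2\,\Prob\{W(\tau)\ge w(\tau)\}\,d\tau .
$$
Equality holds for $w(\tau)=w_0+w_1\tau$ with $w_0,w_1>0$.
\end{corollary}

A Brownian motion started on a line of slope $w'>0$ spends an expected time $1/(2w'^2)$ above it. The integrand is therefore the probability of being above the boundary divided by a mean clump length, as in the heuristic of \cite{Aldous89}. In this form the heuristic is an upper bound.

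\subsection{Gaussian processes with kinked covariance}

At the price of an additive constant in the integrand, the Markov representation can be replaced by a condition on the correlation alone.

\begin{theorem}\label{the:general}
Let $Z$ be a centred Gaussian process on $[t_0,t_1]$ with continuous paths and unit variance. Suppose that for some $\kappa\ge0$ its correlation satisfies
\begin{equation}\label{eq:kink}
r(s,t)\ge1-|t-s|-\kappa(t-s)^2\qquad\text{for all }s,t .
\end{equation}
Then for every absolutely continuous $u:[t_0,t_1]\to\R$,
\begin{align}
\begin{split}\label{eq:general}
&\Prob\{Z(t)\ge u(t)\text{ for some }t\in[t_0,t_1]\}\\
&\qquad\le2\bP\{u(t_0)\}+2\bP\{u(t_1)\}+\int_{t_0}^{t_1}\left(u^2+u'^2+6+8\kappa\right)\bP(u)\,dt .
\end{split}
\end{align}
\end{theorem}

Condition (\ref{eq:kink}) is mainly a choice of time scale. Suppose that $r$ is twice continuously differentiable on the closed triangle $\{s\le t\}$ and has a kink on the diagonal, in the sense that $a(s)=-\partial_tr(s,t)|_{t=s+}>0$ for all $s$. In the time $\int a$, Taylor's formula gives (\ref{eq:kink}) with a finite $\kappa$. Negative correlations are allowed.

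The next result shows that (\ref{eq:general}) loses nothing to first order in the two standard high-level regimes.

\begin{proposition}\label{pro:sharp}
In Theorem \ref{the:general} let $u=\lambda u_0$, and assume that $1-r(s,t)\sim|t-s|$ uniformly as $|t-s|\to0$. The ratio of the two sides of (\ref{eq:general}) tends to one as $\lambda\to\infty$ in each of the following cases.
\begin{itemize}
\item[(i)] $Z$ is stationary, $r(s,t)<1$ for $s\ne t$, and $u_0\equiv1$.
\item[(ii)] $u_0$ is twice continuously differentiable and has a unique minimiser $t^*$, which is interior and satisfies $u_0(t^*)=1$ and $u_0''(t^*)>0$.
\end{itemize}
\end{proposition}

\subsection{Rotating Brownian bridges}

For the process (\ref{eq:intro}) and a constant boundary, the first two terms of (\ref{eq:simple}) integrate to Smirnov's formula. The third is the price of rotation.

\begin{theorem}\label{the:bridge}
Let $B=(B_1,\dots,B_d)$ consist of independent Brownian bridges, let $v$ be a locally absolutely continuous curve of unit vectors on $(0,1)$, and put $Z=\langle v,B\rangle$. Let $c>0$.
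\begin{itemize}
\item[(i)] We have
$$
0\le\Prob\Big\{\sup_pZ(p)\ge c\Big\}-e^{-2c^2}\le2\int_0^1p(1-p)\,|v'(p)|^2\;\bP\left\{\frac{c}{\sqrt{p(1-p)}}\right\}dp .
$$
\item[(ii)] If $2p(1-p)|v'(p)|\le\Lambda$ almost everywhere, then
$$
e^{-2c^2}\le\Prob\Big\{\sup_pZ(p)\ge c\Big\}\le e^{-2c^2}\left(1+\frac{\Lambda^2}{4c^2}\right).
$$
\item[(iii)] If in addition $\langle v(p),v(\tilde p)\rangle\ge0$ for all $p,\tilde p$, then
$$
1-2e^{-2c^2}\left(1+\frac{\Lambda^2}{4c^2}\right)\le\Prob\Big\{\sup_p|Z(p)|\le c\Big\}\le\left(1-e^{-2c^2}\right)^2 .
$$
\end{itemize}
\end{theorem}

\section{Simultaneous confidence bands}\label{sec:bands}

For $\alpha\in(0,1)$ let $c(\alpha,\Lambda)$ be the unique positive solution of
\begin{equation}\label{eq:crit}
2e^{-2c^2}\left(1+\frac{\Lambda^2}{4c^2}\right)=\alpha .
\end{equation}
It does not depend on the sample sizes.

\subsection{A band from order statistics}

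Theorem \ref{the:bridge} suggests the band $\widehat\Delta\pm c\,\sigma$. Estimation of $\sigma$ can be avoided by moving the two quantile levels along a quarter circle:
\begin{align}
\begin{split}\label{eq:band}
U_c(p)&=\sup_{0\le\vartheta\le\pi/2}\left\{\hQ_2\left(p+\frac{c\sin\vartheta}{\sqrt{n_2}}\right)-\hQ_1\left(p-\frac{c\cos\vartheta}{\sqrt{n_1}}\right)\right\},\\
L_c(p)&=\inf_{0\le\vartheta\le\pi/2}\left\{\hQ_2\left(p-\frac{c\sin\vartheta}{\sqrt{n_2}}\right)-\hQ_1\left(p+\frac{c\cos\vartheta}{\sqrt{n_1}}\right)\right\}.
\end{split}
\end{align}
For each $p$ this is a search over $O(\sqrt{n_1}+\sqrt{n_2})$ pairs of order statistics. Both limits are finite for $c/\sqrt n<p<1-c/\sqrt n$. At a single $p$ the construction is close to the likelihood ratio interval of \cite{Miller24}. What we add is its simultaneous calibration.

\begin{theorem}\label{the:band}
Let Assumption \ref{ass:data} hold and fix $c>0$. Write
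$$
C_n=\Prob\{L_c(p)\le\Delta(p)\le U_c(p)\text{ for all }p\in(0,1)\}.
$$
\begin{itemize}
\item[(i)] The coverage satisfies
$$
1-2e^{-2c^2}\left(1+\frac{\Lambda^2}{4c^2}\right)\le\liminf_{n\to\infty}\inf_{\calP(\gamma,\Lambda)}C_n\le\limsup_{n\to\infty}\sup_{\calP(\gamma,\Lambda)}C_n\le\left(1-e^{-2c^2}\right)^2 .
$$
In particular, $c=c(\alpha,\Lambda)$ gives uniform asymptotic coverage at least $1-\alpha$.
\item[(ii)] Both $(U_c-\widehat\Delta)/\sigma$ and $(\widehat\Delta-L_c)/\sigma$ converge to $c$ in probability, uniformly on compact subsets of $(0,1)$ and uniformly over $\calP(\gamma,\Lambda)$.
\item[(iii)] The upper bound in (i) also holds for the coverage of the infeasible band $\widehat\Delta\pm c\,\sigma$ on $[\varepsilon_n,1-\varepsilon_n]$, for any positive sequence $\varepsilon_n\to0$.
\end{itemize}
\end{theorem}

The corresponding bands are $[e^{L_c},e^{U_c}]$ for $g$ and $[e^{mL_c}-1,e^{mU_c}-1]$ for $G$. Applied to untransformed data that satisfy Assumption \ref{ass:data}, (\ref{eq:band}) is a band for the quantile treatment effect.

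Section \ref{sec:income} shows that $\Lambda=1$ serves for the usual income models. For a fixed pair satisfying Assumption \ref{ass:data} with unknown constants, $\Lambda$ can be estimated. Its smallest admissible value $\Lambda_0$ is the Lipschitz constant of $\log(q_2/q_1)$ as a function of $\log\{p/(1-p)\}$. Take pointwise consistent estimators of $q_1,q_2$ and nested finite grids with dense union, and let $\widehat\Lambda$ be the largest absolute estimated difference quotient on the grid. Then $\Prob(\widehat\Lambda\ge\Lambda_0-\eta)\to1$ for every $\eta>0$. The band increases with $c$, and $c(\alpha,\Lambda)$ is continuous and increasing in $\Lambda$. Hence $c(\alpha,\widehat\Lambda)$ retains asymptotic coverage at least $1-\alpha$ for that pair.

\subsection{Comparison with the direct band}

The direct band of \cite{DKK17} is (\ref{eq:band}) with the single angle $\vartheta=\pi/4$ and $c=c_\alpha$, where $K(c_\alpha)=1-\alpha$ and $K$ is Kolmogorov's distribution function. Theorem 4 of that preprint states that its coverage tends to $1-\alpha$. This fails already for log-normal data.

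\begin{proposition}\label{pro:direct}
Let $\log X_j$ be normal with standard deviation $\sigma_j>0$, $j=1,2$, and let the samples be independent with $n_1=n_2$. For any positive sequence $\varepsilon_n\to0$, the coverage of the direct band on $[\varepsilon_n,1-\varepsilon_n]$ tends to
$$
K\left\{c_\alpha\,\frac{\sigma_1+\sigma_2}{\sqrt{2(\sigma_1^2+\sigma_2^2)}}\right\},
$$
which is smaller than $1-\alpha$ unless $\sigma_1=\sigma_2$.
\end{proposition}

At the nominal level $0.95$ the limit is $0.895$ for $\sigma_2=3\sigma_1$, and it decreases to $0.685$ as $\sigma_2/\sigma_1\to\infty$. The search over $\vartheta$ in (\ref{eq:band}) removes this loss.

\section{Application to income distributions}\label{sec:income}

For the common parametric models of income, $\log X$ has a log-concave density. This is clear for the log-normal and Pareto laws. For the generalised gamma family, which contains the gamma and Weibull laws, the log-density of $\log X$ is an affine function minus $Ce^{\beta x}$ with $C>0$. For the generalised beta family of the second kind \citep{McDonald84}, which contains the Singh--Maddala, Dagum and Fisk laws, it is an affine function minus $C\log\{1+e^{\beta(x-\mu)}\}$. One constant serves for all such pairs, and the two distributions need not belong to the same family.

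\begin{corollary}\label{cor:lc}
Every pair for which $\log X_1$ and $\log X_2$ have log-concave densities belongs to $\calP(1,1)$. For independent i.i.d.\ samples and $c=1.381$, the asymptotic coverage of (\ref{eq:band}) lies between $0.950$ and $0.957$, uniformly over these pairs. For each such pair, a band $\widehat\Delta\pm c_n\sigma$ on $[\varepsilon_n,1-\varepsilon_n]$, with $\varepsilon_n\to0$, non-random $c_n$ and asymptotic coverage at least $0.95$, must have $\liminf c_n\ge1.355$.
\end{corollary}

By Theorem \ref{the:band}(ii), full knowledge of both densities would shorten a band of this shape by less than $2\%$. Both simulation settings of \cite{DKK17} are covered, including the log-normal against gamma setting, in which they use the diverging correction. Table \ref{tab:crit} gives further values. Its last column solves $(1-e^{-2c^2})^2=1-\alpha$, and by Theorem \ref{the:band}(iii) no smaller constant can be valid.

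\begin{table}[h!]
\begin{center}
\begin{tabular}{|c||c|c|c|c||c|}
\hline
$1-\alpha$ & $\Lambda=0$ & $\Lambda=1/2$ & $\Lambda=1$ & $\Lambda=2$ & Lower limit\\ \hline
$0.90$ & 1.224 & 1.233 & 1.254 & 1.314 & 1.218\\ \hline
$0.95$ & 1.359 & 1.365 & 1.381 & 1.430 & 1.355\\ \hline
$0.99$ & 1.628 & 1.632 & 1.642 & 1.674 & 1.627\\ \hline
\end{tabular}
\caption{Critical values $c(\alpha,\Lambda)$ from (\ref{eq:crit}), rounded up, and the lower limit, rounded down.}\label{tab:crit}
\end{center}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The search for an analytic band for quantile ratios leads to a boundary crossing problem for a Gaussian process that is neither smooth nor Markov. Theorems \ref{the:main} and \ref{the:general} give such processes a bound of the kind that Rice's formula gives to smooth ones. It is explicit, holds at every level, and is asymptotically exact in the regimes of Proposition \ref{pro:sharp}. For quantile ratios under Assumption \ref{ass:data}, unequal shapes raise Smirnov's tail probability by a factor of at most $1+\Lambda^2/(4c^2)$. The Gaussian inequalities are non-asymptotic, but the coverage statements are large-sample results, and we have not studied the bands in small samples. The constants $6$ and $8$ in Theorem \ref{the:general} have not been optimised.

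\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{sec:crossing}}

\noindent{\bf Proof of Lemma \ref{lem:lin}}

Write $\hQ_j=\calQ_j\circ H_j$ on $(0,1]$, where $H_j$ is the sample quantile function of $n_j$ uniform variables, and put $\beta_j(p)=\sqrt{n_j}\{H_j(p)-p\}$. There are versions of the uniform samples and a Brownian bridge $B_j$ with $\sup_p|\beta_j(p)-B_j(p)|\to0$ almost surely \citep[Section 3.1]{SW86}. Take independent copies of this construction for $j=1,2$. It does not involve the distributions of $X_1,X_2$. By uniform continuity of $B_j$,
$$
\sqrt{n_j}\left\{H_j(p+x/\sqrt{n_j})-p\right\}=x+\beta_j(p+x/\sqrt{n_j})=x+B_j(p)+o(1)
$$
uniformly over the stated range of $p$ and $x$. On $[\varepsilon/2,1-\varepsilon/2]$ the function $\log q_j$ is Lipschitz with constant $4\gamma/\varepsilon$. The mean value theorem applied to $\calQ_j$ gives the claim.
\eop

\noindent{\bf Proof of Theorem \ref{the:main}}

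We may assume that the integral in (\ref{eq:main}) is finite, so that $u'$ and $v'$ are square integrable. Put
$$
\Psi(x)=\int_{\max(x,0)}^\infty2y\,\bP(y)\,dy .
$$
Then $\Psi(x)=1/2$ for $x\le0$, and $\Psi(x)=\bP(x)+x\{\phi(x)-x\bP(x)\}$ for $x\ge0$. We use the Mills ratio bounds
\begin{equation}\label{eq:mills}
\frac{x\,\phi(x)}{1+x^2}\le\bP(x)\le\frac{\phi(x)}x,\qquad x>0 .
\end{equation}
The first of them gives $\Psi\le2\bP$ on $\R$. It therefore suffices to prove (\ref{eq:main}) with the endpoint terms $\Psi\{u(t_0)\}+\Psi\{u(t_1)\}$.

\medskip\noindent\emph{Step 1: reductions.} By the Cauchy--Schwarz inequality $ab\ge1$, so
$$
\left|\frac d{dt}\Psi(u)\right|\le2|uu'|\,\bP(u)\le(au^2+bu'^2)\,\bP(u).
$$
If $u(t^*)\le0$ for some $t^*$, integration on both sides of $t^*$ shows that the proposed bound is at least $2\Psi\{u(t^*)\}=1$. Hence we may assume $u>0$. It is also enough to bound
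$$
P=\Prob\{\langle v(t),Y(t)\rangle>u(t)\text{ for some }t\},
$$
because the result can then be applied to $u-\varepsilon$ with $\varepsilon\downarrow0$.

For $x\in\R^d$ write $z=\langle v(t),x\rangle$, $x_\perp=x-zv(t)$ and $\zeta=\langle v'(t),x\rangle$. Since $v'\perp v$, the variable $\zeta$ is a function of $x_\perp$. Let $\Omega_t=\{x:z<u(t)\}$, and let $\phi_d$ be the standard normal density on $\R^d$. The generator of $Y$ is
$$
\calL f=\operatorname{tr}(D\nabla^2f)-\langle Dx,\nabla f\rangle=\phi_d^{-1}\operatorname{div}(\phi_dD\nabla f).
$$

\medskip\noindent\emph{Step 2: a smoothed hitting probability.} Choose a smooth $\psi:\R\to[0,1]$ with bounded derivatives that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Choose a smooth $h_1:\R^d\to[\eta,1]$ with bounded derivatives, where $\eta>0$. For $N>0$ put $V(t,x)=N\psi\{z-u(t)\}$ and
$$
h(t,x)=1-\Ex\left[\left\{1-h_1(Y(t_1))\right\}\exp\left\{-\int_t^{t_1}V(s,Y(s))\,ds\right\}\,\Big|\,Y(t)=x\right].
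$$
Then $\eta\le h\le1$ and $h(t_1,\cdot)=h_1$. The solution of the linear equation for $Y$ is affine in its starting point, with a bounded deterministic linear part. Hence $h$ has bounded continuous spatial derivatives of all orders, and it solves the Feynman--Kac equation
\begin{equation}\label{eq:fk}
\partial_th+\calL h=-V(1-h).
\end{equation}
In particular $\partial_th$ grows at most linearly in $x$. For fixed $N$ these bounds justify all integrations by parts below.

Since $\int\phi_d\,\calL h\,dx=0$, integrating (\ref{eq:fk}) gives
\begin{equation}\label{eq:mass}
\int h(t_0,x)\phi_d\,dx=\int h_1\phi_d\,dx+\iint\phi_dV(1-h)\,dx\,dt .
\end{equation}
The left side is at least $1-\Ex\exp\{-\int_{t_0}^{t_1}V(s,Y(s))\,ds\}$. By continuity of the paths, this lower bound tends to $P$ as $N\to\infty$.

Put $k=\log h$, so that $\log\eta\le k\le0$. From (\ref{eq:fk}),
\begin{equation}\label{eq:log}
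V(1-h)\le\frac{V(1-h)}h=-\partial_tk-\calL k-\nabla k^\top D\nabla k .
\end{equation}

\medskip\noindent\emph{Step 3: the reflected density.} Define
$$
F(t,x)=\exp\{-2u\,(u-z)_+\},\qquad\rho=F\phi_d .
$$
Outside $\Omega_t$ we have $\rho=\phi_d$. Inside $\Omega_t$,
\begin{equation}\label{eq:rho}
\rho=\phi(2u-z)\,\phi_{d-1}(x_\perp),
\end{equation}
which is the mirror image of $\phi_d$ in the hyperplane $\partial\Omega_t$. In particular $\int_{\Omega_t}\rho\,dx=\bP(u)$.

Since $V$ vanishes on $\Omega_t$, we have $\phi_dV=\rho V$. Multiply (\ref{eq:log}) by $\rho$ and integrate over $x$ and $t$. We treat the three terms on the right in turn.

For each $x$ the function $\rho(\cdot,x)$ is absolutely continuous. As $k(t_0,\cdot)\le0$,
$$
-\iint\rho\,\partial_tk\,dx\,dt\le-\int\rho(t_1,x)\log h_1\,dx+\iint k\,\partial_t\rho\,dx\,dt .
$$
Almost everywhere, $\partial_t\rho=0$ outside $\Omega_t$ and $\partial_t\rho=\{2u\zeta-2u'(2u-z)\}\rho$ inside. On the closure of $\Omega_t$ put
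$$
\chi=\frac{u\,\bP(2u-z)}{\phi(2u-z)},\qquad J=2(u'-\chi\zeta)\,\rho\,v .
$$
There $2u-z\ge u>0$, so $0\le\chi\le1$ by (\ref{eq:mills}). By (\ref{eq:rho}), $\partial_z\rho=(2u-z)\rho$ and $\partial_z(\chi\rho)=u\rho$. Hence $\partial_t\rho=-\operatorname{div}J$ in $\Omega_t$, and
$$
\iint k\,\partial_t\rho\,dx\,dt=\int\!\!\int_{\Omega_t}\langle J,\nabla k\rangle\,dx\,dt+R_N,\qquad R_N=-\int\!\!\int_{\partial\Omega_t}k\,\langle J,v\rangle\,dx_\perp\,dt .
$$

For the second term, $F$ is Lipschitz in $x$, with $\nabla F=2uFv$ in $\Omega_t$ and $\nabla F=0$ outside. Thus
$$
-\int\rho\,\calL k\,dx=\int\phi_d\,\nabla F^\top D\nabla k\,dx=\int_{\Omega_t}\rho\,\langle2uDv,\nabla k\rangle\,dx .
$$

The third term is non-positive, and we keep only its part over $\Omega_t$. With $\mu=uDv+(u'-\chi\zeta)v$, the three terms together give
\begin{align}
\begin{split}\label{eq:three}
\iint\phi_dV(1-h)\,dx\,dt\le{}&-\int\rho(t_1,x)\log h_1\,dx+R_N\\
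&+\int\!\!\int_{\Omega_t}\rho\left\{2\langle\mu,\nabla k\rangle-\nabla k^\top D\nabla k\right\}dx\,dt .
\end{split}
\end{align}
The unknown function $k$ is now eliminated by completing the square:
$$
2\langle\mu,\nabla k\rangle-\nabla k^\top D\nabla k\le\mu^\top D^{-1}\mu=au^2+2u(u'-\chi\zeta)+b(u'-\chi\zeta)^2 .
$$
Under $\phi_{d-1}(x_\perp)$ the variable $\zeta$ has mean zero and variance $|v'|^2$, while $\chi\in[0,1]$ depends on $x$ only through $z$. So the last term of (\ref{eq:three}) is at most
\begin{equation}\label{eq:energy}
\int_{t_0}^{t_1}\left\{au^2+2uu'+b(u'^2+|v'|^2)\right\}\bP(u)\,dt=\mathcal I+\Psi\{u(t_0)\}-\Psi\{u(t_1)\},
\end{equation}
where $\mathcal I$ is the integral in (\ref{eq:main}).

\medskip\noindent\emph{Step 4: the boundary term vanishes.} Fix $t<t_1$ and $x\in\partial\Omega_t$, and start $Y$ from $x$ at time $t$. As $\delta\downarrow0$, the variable $\langle v(t+\delta),Y(t+\delta)\rangle-u(t+\delta)$ is normal with variance $2a(t)\delta+o(\delta)$. Its mean is $o(\sqrt\delta)$, because $u'$ and $v'$ are square integrable. It is therefore positive with probability tending to $1/2$. By Blumenthal's zero-one law, $\langle v,Y\rangle$ almost surely exceeds $u$ at times arbitrarily close to $t$.

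Hence $h(t,x)\to1$ and $k(t,x)\to0$ as $N\to\infty$. On $\partial\Omega_t$,
$$
|k\,\langle J,v\rangle|\le2\log(1/\eta)\,(|u'|+|\zeta|)\,\phi(u)\,\phi_{d-1}(x_\perp),
$$
which is integrable in $(t,x_\perp)$ and does not depend on $N$. Dominated convergence gives $R_N\to0$.

\medskip\noindent\emph{Step 5: the terminal function.} Combining (\ref{eq:mass}), (\ref{eq:three}) and (\ref{eq:energy}) and letting $N\to\infty$, we obtain
$$
P\le\int h_1\phi_d\,dx-\int\rho(t_1,x)\log h_1\,dx+\mathcal I+\Psi\{u(t_0)\}-\Psi\{u(t_1)\}.
$$
From now on $u$ and $z$ are evaluated at $t_1$. Let $-\log h_1$ be a mollification in $z$, at scale $1/M$, of $\min\{2u(u-z)_+,M\}$. As $M\to\infty$, dominated convergence shows that the first two terms tend to
$$
\int\rho\,dx+\int\rho\;2u(u-z)_+\,dx=2\bP(u)+2u\{\phi(u)-u\bP(u)\}=2\Psi(u).
$$
Therefore $P\le\mathcal I+\Psi\{u(t_0)\}+\Psi\{u(t_1)\}$.
\eop

The next proofs use two integrals. Let $u(t)=\lambda\cosh t$ with $\lambda>0$. The substitution $y=u'(t)$ has $dy=u\,dt$ and $u^2=\lambda^2+y^2$. Since $u^2+u'^2=(uu')'$, integration by parts gives
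\begin{equation}\label{eq:int1}
\int_\R(u^2+u'^2)\,\bP(u)\,dt=\int_\R u\,u'^2\phi(u)\,dt=e^{-\lambda^2/2}\int_\R y^2\phi(y)\,dy=e^{-\lambda^2/2}.
\end{equation}
By (\ref{eq:mills}) and $u\ge\lambda$,
\begin{equation}\label{eq:int2}
\int_\R\bP(u)\,dt\le\frac1{\lambda^2}\int_\R u\,\phi(u)\,dt=\frac{e^{-\lambda^2/2}}{\lambda^2}.
\end{equation}

\noindent{\bf Proof of Corollary \ref{cor:bm}}

The process $Y(t)=e^{-t}W(e^{2t})$ satisfies Assumption \ref{ass:ou} with $d=1$, $D=1$ and $v=1$. Put $u(t)=e^{-t}w(e^{2t})$ and $\tau=e^{2t}$. Then $(u+u')^2dt=2w'(\tau)^2d\tau$. When $u(t_0)$ and $u(t_1)$ are positive,
$$
\int_{t_0}^{t_1}(u^2+u'^2)\,\bP(u)\,dt=\int_{t_0}^{t_1}(u+u')^2\,\bP(u)\,dt-\Psi\{u(t_0)\}+\Psi\{u(t_1)\}.
$$
Apply Theorem \ref{the:main} and let $t_0\to-\infty$ and $t_1\to\infty$. All endpoint terms vanish, which proves the inequality.

For $w(\tau)=w_0+w_1\tau$, the function $u$ is a translate of $\lambda\cosh t$ with $\lambda^2=4w_0w_1$. By (\ref{eq:int1}) the bound equals $e^{-2w_0w_1}$, which is the exact crossing probability \citep{Doob49}.
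\eop

We need two classical comparison results. Both extend to processes with continuous paths by refining finite grids.

\begin{theorem}[\citealp{Slepian62}; \citealp{Pitt82}]\label{the:classic}
Let $\xi$ and $\xi^*$ be centred Gaussian vectors in $\R^l$.
\begin{itemize}
\item[(i)] If $\Ex\xi_i^2=\Ex\xi_i^{*2}$ and $\Ex\xi_i\xi_j\ge\Ex\xi_i^*\xi_j^*$ for all $i,j$, then $\Prob(\xi_i\le u_i\text{ for all }i)\ge\Prob(\xi_i^*\le u_i\text{ for all }i)$ for all $u\in\R^l$.
\item[(ii)] If $\Ex\xi_i\xi_j\ge0$ for all $i,j$, then any two bounded, measurable, coordinatewise non-decreasing functions of $\xi$ have non-negative covariance.
\end{itemize}
\end{theorem}

\noindent{\bf Proof of Theorem \ref{the:general}}

Let $\ell\in(0,1]$ solve $\ell+\kappa\ell^2=1$, and put $\omega=\pi/(2\ell)$. Consider
$$
Z^*(t)=\cos(\omega t)\,Y_1(t)+\sin(\omega t)\,Y_2(t),
$$
with $Y$ as in Assumption \ref{ass:ou} for $d=2$ and $D=I$. Its correlation at lag $\delta\ge0$ is $e^{-\delta}\cos(\omega\delta)$. For $\delta=\ell x$ with $0\le x\le1$,
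\begin{align*}
e^\delta(1-\delta-\kappa\delta^2)&=e^{\ell x}(1-x)\{1+(1-\ell)x\}\\
&\ge(1-x)(1+\ell x)\{1+(1-\ell)x\}\ge1-x^2\ge\cos(\pi x/2).
\end{align*}
The last step uses $1-\cos(\pi x/2)=2\sin^2(\pi x/4)$ and $\sin(\pi x/4)\ge x/\sqrt2$. Hence, on an interval of length at most $\ell$, the correlation of $Z$ dominates that of $Z^*$. By Theorem \ref{the:classic}(i), the crossing probability of $Z$ on such an interval obeys (\ref{eq:main}) with $a=b=1$ and $|v'|=\omega$.

Fix $s\in(0,\ell)$, and cut $[t_0,t_1]$ at those points $s_i=t_0+s+(i-1)\ell$, $i\ge1$, that lie in its interior. Let $A_0,A_1,\dots$ be the crossing events on the successive closed pieces. Then
$$
\Prob\Big(\bigcup_iA_i\Big)\le\sum_{i\ge0}\Prob(A_i)-\sum_{i\ge1}\Prob(A_{i-1}\cap A_i),
$$
and $A_{i-1}\cap A_i$ contains $\{Z(s_i)\ge u(s_i)\}$. The crossing probability is therefore at most
$$
2\bP\{u(t_0)\}+2\bP\{u(t_1)\}+3\sum_i\bP\{u(s_i)\}+\int_{t_0}^{t_1}(u^2+u'^2+\omega^2)\,\bP(u)\,dt .
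$$
Averaging over $s$ turns the sum into $\ell^{-1}\int_{t_0}^{t_1}\bP(u)\,dt$. Finally, $\ell^{-1}=1+\kappa\ell\le1+\kappa$ and $\ell^{-2}=\ell^{-1}+\kappa\le1+2\kappa$. Thus
$$
\omega^2+\frac3\ell\le\frac{\pi^2}4(1+2\kappa)+3(1+\kappa)\le6+8\kappa ,
$$
which proves (\ref{eq:general}).
\eop

Proposition \ref{pro:sharp} rests on the following special cases of known high-level asymptotics.

\begin{theorem}[\citealp{Pickands69}; Theorems D.2 and D.3 in \citealp{Piterbarg96}]\label{the:pick}
Let $\xi$ be a centred Gaussian process on $[t_0,t_1]$ with continuous paths and correlation $r$, and let $\lambda\to\infty$.
\begin{itemize}
\item[(i)] If $\xi$ is stationary with unit variance, $1-r(s,t)\sim|t-s|$ as $|t-s|\to0$, and $r(s,t)<1$ for $s\ne t$, then $\Prob(\max\xi\ge\lambda)\sim(t_1-t_0)\lambda^2\,\bP(\lambda)$.
\item[(ii)] Suppose that the standard deviation of $\xi$ has a unique maximum at an interior point $t^*$, near which it equals $1-A(t-t^*)^2\{1+o(1)\}$ with $A>0$. Suppose also that $1-r(s,t)\sim|t-s|$ as $s,t\to t^*$, and that $\Ex\{\xi(t)-\xi(s)\}^2\le C|t-s|$. Then $\Prob(\max\xi\ge\lambda)\sim\sqrt{\pi/A}\,\lambda\,\bP(\lambda)$.
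\end{itemize}
\end{theorem}

\noindent{\bf Proof of Proposition \ref{pro:sharp}}

In case (i) the right side of (\ref{eq:general}) is $\{(t_1-t_0)\lambda^2+O(1)\}\bP(\lambda)$, and Theorem \ref{the:pick}(i) applies.

In case (ii) apply Theorem \ref{the:pick}(ii) to $\xi=Z/u_0$ with $A=u_0''(t^*)/2$. The increment bound follows from (\ref{eq:kink}). By Laplace's method, for every continuous $f$,
$$
\int_{t_0}^{t_1}f\,\bP(\lambda u_0)\,dt=\{f(t^*)+o(1)\}\sqrt{\pi/A}\;\lambda^{-1}\bP(\lambda).
$$
Take $f=u_0^2+u_0'^2$, which equals one at $t^*$, and $f=1$. The endpoint terms are of exponentially smaller order. So the right side of (\ref{eq:general}) is asymptotic to $\sqrt{\pi/A}\,\lambda\,\bP(\lambda)$.
\eop

\noindent{\bf Proof of Theorem \ref{the:bridge}}

Put $t=\frac12\log\{p/(1-p)\}$ and $Y(t)=B(p)/\sqrt{p(1-p)}$. The coordinates of $Y$ are independent with covariance $e^{-|t-s|}$. Since $Z(p)\to0$ at both ends of $(0,1)$, the event $\sup Z\ge c$ is the event that $\langle v,Y\rangle$ reaches
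$$
u(t)=\frac c{\sqrt{p(1-p)}}=2c\cosh t .
$$
Also $dp/dt=2p(1-p)$, so $|dv/dt|=2p(1-p)|v'(p)|$. The upper bound in (i) follows from (\ref{eq:simple}) and (\ref{eq:int1}) with $\lambda=2c$. The upper bound in (ii) then follows from (\ref{eq:int2}).

For $p\le\tilde p$ the covariance of $Z$ is $p(1-\tilde p)\langle v(p),v(\tilde p)\rangle$. This is at most the covariance of $B_1$, with equality on the diagonal. By Theorem \ref{the:classic}(i),
$$
\Prob(\sup Z\le c)\le\Prob(\sup B_1\le c)=1-e^{-2c^2},
$$
which gives the lower bounds in (i) and (ii).

The first inequality in (iii) follows from (ii) applied to $Z$ and $-Z$. For the second, all covariances of $Z$ are non-negative. The event $\{\sup Z\le c\}$ is decreasing and the event $\{\inf Z\ge-c\}$ is increasing. By Theorem \ref{the:classic}(ii) and symmetry, their intersection has probability at most $\Prob(\sup Z\le c)^2\le(1-e^{-2c^2})^2$.
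\eop

\subsection{Proofs of Sections \ref{sec:bands} and \ref{sec:income}}

\noindent{\bf Proof of Theorem \ref{the:band}}

Work on the probability space of Lemma \ref{lem:lin}, and let $Z=v_2B_2-v_1B_1$ with $v$ from (\ref{eq:v}). Write $v=(\cos\theta,\sin\theta)$ with $\theta\in(0,\pi/2)$. Then $\tan\theta=\sqrt{n_1/n_2}\;q_2/q_1$, so
$$
2p(1-p)|v'|=2p(1-p)\sin\theta\cos\theta\,\left|\{\log(q_2/q_1)\}'\right|\le\Lambda .
$$
Hence Theorem \ref{the:bridge}(iii), used with the bridges $(-B_1,B_2)$, applies to $Z$ for all sample sizes and all pairs in $\calP(\gamma,\Lambda)$.

Fix $\varepsilon\in(0,1/4)$. The maximum of $v_1\cos\vartheta+v_2\sin\vartheta$ over $0\le\vartheta\le\pi/2$ is one. Lemma \ref{lem:lin} therefore gives, almost surely and uniformly over $p\in[\varepsilon,1-\varepsilon]$ and over $\calP(\gamma,\Lambda)$,
\begin{equation}\label{eq:expand}
\frac{U_c-\Delta}\sigma=Z+c+o(1),\qquad\frac{L_c-\Delta}\sigma=Z-c+o(1),\qquad\frac{\widehat\Delta-\Delta}\sigma=Z+o(1).
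\end{equation}
This proves (ii).

For the tails, let $T_\varepsilon=(0,1]\setminus[2\varepsilon,1-2\varepsilon]$ and
$$
e(\varepsilon)=2\,\Prob\Big\{\sup_{T_\varepsilon}|B_1|\ge c/\sqrt2\Big\},
$$
so that $e(\varepsilon)\to0$ as $\varepsilon\to0$. Suppose that $|\beta_1|,|\beta_2|\le c/\sqrt2$ on $T_\varepsilon$ and that $c/\sqrt{2n}<\varepsilon$. Then for every $p\in(0,1)\setminus[\varepsilon,1-\varepsilon]$,
\begin{equation}\label{eq:tails}
\hQ_j\left(p-\frac c{\sqrt{2n_j}}\right)\le\calQ_j(p)\le\hQ_j\left(p+\frac c{\sqrt{2n_j}}\right),\qquad j=1,2 .
\end{equation}
Indeed, an argument $\tilde p$ of $\hQ_j$ outside $(0,1]$ is covered by our convention. Otherwise $\tilde p\in T_\varepsilon$, and $H_j(\tilde p)=\tilde p+\beta_j(\tilde p)/\sqrt{n_j}$ lies on the required side of $p$. Taking $\vartheta=\pi/4$ in (\ref{eq:band}), we see that the band covers $\Delta$ outside $[\varepsilon,1-\varepsilon]$, except on an event of probability at most $e(\varepsilon)+o(1)$.

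Moreover $|Z|\le(B_1^2+B_2^2)^{1/2}$, so $|Z|\le c$ on $T_\varepsilon$ except on an event of probability at most $e(\varepsilon)$. Together with (\ref{eq:expand}), this gives for every $\eta\in(0,c)$
$$
\Prob\Big(\sup_{(0,1)}|Z|\le c-\eta\Big)-e(\varepsilon)-o(1)\le C_n\le\Prob\Big(\sup_{(0,1)}|Z|\le c+\eta\Big)+e(\varepsilon)+o(1),
$$
uniformly over $\calP(\gamma,\Lambda)$. Apply Theorem \ref{the:bridge}(iii), let $n\to\infty$, and then let $\varepsilon,\eta\to0$. This proves (i).

The upper bound used coverage only on $[\varepsilon,1-\varepsilon]$. The same argument with the third expansion in (\ref{eq:expand}) proves (iii).
\eop

\noindent{\bf Proof of Proposition \ref{pro:direct}}

Here $v=(\sigma_1,\sigma_2)/\sqrt{\sigma_1^2+\sigma_2^2}$ is constant, so $Z$ is a Brownian bridge. Put $\tilde c=c_\alpha(v_1+v_2)/\sqrt2$. By L
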